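# In Finite MDPs, the Minimax Bias of Range-Respecting Off-Policy Evaluation Has a Sharp Threshold at the Largest Importance Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the bias of an off-policy value estimator can be if the estimate must lie in the range of the reward. We consider finite, time-dependent Markov decision processes with known policies, a terminal reward in $[0,1]$, horizon $T$, and cumulative importance weights at most $M$. We fix the number of states (at least six) and the bounds on the per-step and marginal importance ratios (at least two), and let $M\to\infty$ with $T$ of order $\log M$ and large enough to permit such weights. The minimax bias then has a sharp threshold at $n=M$ trajectories. With $(1-\varepsilon)M$ trajectories, every estimator has worst-case bias $\Omega(1/(n\log n))$. With $(1+\varepsilon)M$ trajectories, a new estimator has bias $\exp(-\Omega(n/\log^2n))$. Given a consistent initial $Q$-function and a value in $(0,1)$, this estimator can also be tuned to attain the efficiency bound of the Markov model. Finally, when $n$ lies between $T^{13}$ and $M^{1-\beta}$ for a fixed $\beta>0$, we show that the minimax bias has exact order $T/(n\log n)$.

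## 1. Introduction

*Off-policy evaluation* (OPE) estimates the value of a target policy from trajectories collected under a behavior policy. Two properties of an estimator are often sought together. It should respect the range of the reward, so that its output is the value of some environment. It should also have little bias, since bias survives when estimates are averaged across studies or iterations. Bibaut, Malenica, Vlassis and van der Laan (2019) obtain both with their longitudinal targeted maximum likelihood estimator (LTMLE). Assuming cumulative importance weights bounded by $M$, their Theorem 1 gives bias $o(1/\sqrt n)$. We ask how far any range-respecting estimator can improve on this.

There are two main lines of related work. The first uses whole trajectories. Self-normalized importance sampling has bias $O(M/n)$ (Agapiou et al., 2017), and Kallus and Uehara (2019) construct bounded, locally efficient estimators. Rejection sampling (von Neumann, 1951; Block and Polyanskiy, 2023) and iterated resampling (Cardoso et al., 2022) make the bias exponentially small, but with an exponent of order $n/M$. Since $M$ is typically exponential in the horizon, this decay is slow. The conflict between exact unbiasedness and range constraints was studied by Hoeffding (1984).

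The second line uses the Markov property. Marginalized importance sampling (Xie et al., 2019; Yin and Wang, 2020) and double reinforcement learning (Kallus and Uehara, 2020) replace cumulative weights by ratios of state marginals. This removes $M$ from the variance. The tabular guarantees require $n$ to exceed the inverse of the smallest state probability, and they do not determine what bias is achievable uniformly.

Our contribution has three parts, all for finite MDPs with known policies and bounded per-step and marginal ratios. First, we show that the Markov property does not remove $M$ from the bias. If the horizon permits weights of size $M$, then six states suffice to force polynomial bias for all sufficiently large $n<M$ (Theorem 1).

Second, we show that the obstruction ends at $n=M$, with leading constant one. For $n\ge(1+\varepsilon)M$, we construct an estimator whose bias bound is exponential in $n$, with an exponent that does not involve $M$ (Theorem 2). For example, take $n=2M$ in the regime of the abstract. Rejection sampling has worst-case bias about $e^{-2}/2$, while ours has bias $\exp(-\Omega(M/\log^2M))$. With a consistent initial estimator and a value in $(0,1)$, our estimator can also be made efficient (Theorem 3).

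Finally, we match the lower bound up to constants when $n$ is polynomially smaller than $M$ and exceeds a fixed power of the horizon and the marginal ratio (Theorem 4). To the best of our knowledge, neither the threshold nor this bias rate was known.

## 2. Statistical Formulation of the Problem

### 2.1 Markov decision process

Consider an MDP with at most $S$ states, finitely many actions, time-dependent transition kernels and a fixed initial state $x_1$. A trajectory is $(X_1,A_1,\dots,X_T,A_T,R)$, where $R\in[0,1]$ is drawn given $(X_T,A_T)$. We also write $X_{T+1}:=R$.

We observe $n$ i.i.d. trajectories under the behavior policy $\pi_b$. Both $\pi_b$ and the target policy $\pi_e$ are known Markov policies. Denote by $P^b,P^e$ their trajectory laws and by $d^b_t,d^e_t$ the laws of $X_t$. Let
$$\rho_t:=\frac{\pi_{e,t}(A_t|X_t)}{\pi_{b,t}(A_t|X_t)},\qquad \rho_{t:u}:=\rho_t\cdots\rho_u .$$

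**Assumption 1 (Cumulative weights).** $\rho_{1:T}\le M$ almost surely.

**Assumption 2 (Per-step and marginal ratios).** For all $t\le T$, $\pi_{e,t}\le K\pi_{b,t}$ and $d^e_t\le Cd^b_t$. Here $K,C\ge2$.

Since $\rho_{1:t}$ is a martingale, Assumption 1 is equivalent to the weight assumption of Bibaut et al. (2019). Assumption 2 is that of Xie et al. (2019). We assume no lower bound on state probabilities. Throughout, $c,c_1,c_2$ are positive constants depending only on $K$, and $c$ may change from line to line.

### 2.2 Estimation target

The target is $V:=E^e[R]$. Denote by $V_t$ and $Q_t$ the value and action-value functions of $\pi_e$, with $V_{T+1}(r)=r$. An estimator $Z$ is *range-respecting* if it takes values in $[0,1]$. It may be randomized, and it may use both policies and the constants above. The *minimax bias* is
$$B_n:=\inf_{Z\in[0,1]}\ \sup\ \big|E[Z]-V\big|,$$
where the supremum is over all MDPs and policy pairs satisfying Assumptions 1 and 2.

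## 3. Existing Approaches

### 3.1 Longitudinal TMLE

The LTMLE updates an initial $Q$-function along logistic submodels, so it is range-respecting. So are its cross-validated version and the convex ensemble RLTMLE. Lower bounds on $B_n$ apply to all three, provided $n$ also counts the trajectories used for the initial fit.

### 3.2 Rejection sampling

The following standard argument gives our benchmark.

**Proposition 1.** *Always $B_n\le\frac12(1-1/M)^n$. If $S\ge2$ and $C\le\min(M,K^{T-1})$, then $B_n\ge\frac12(1-1/C)^n$.*

*Proof.* Accept each trajectory with probability $\rho_{1:T}/M$. Output the first accepted reward, or $1/2$ if there is none. The bias is $(1-1/M)^n(1/2-V)$.

For the lower bound, let $L_0=\lceil\log_KC\rceil$. In each of the first $L_0$ steps, $\pi_b$ plays the action of a deterministic $\pi_e$ with probability $C^{-1/L_0}$. Any other action leads to an absorbing state with reward 0. Surviving trajectories receive reward $V\in\{0,1\}$. The two data laws are at total variation distance $1-(1-1/C)^n$, which must be at least $1-2B_n$. ∎

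When $C=M\le K^{T-1}$, the marginal bound adds nothing, rejection sampling is optimal, and $B_n$ decays smoothly. The threshold appears when $C$ is much smaller than $M$.

## 4. A Lower Bound Below the Threshold

### 4.1 High-level description

With a small probability $v$, the target policy enters a *lane* of $L$ steps. Its reward is then the parity of $L$ unknown bits, one per step. Behavior trajectories tend to fall out of the lane, but a trickle of other trajectories keeps the marginal ratio bounded.

The data reveal the parity only if every step of the lane is observed. We arrange for this event to have probability close to $nv/M$. When $n<M$, an estimator confined to $[0,1]$ cannot move its mean by $v$ on so rare an event.

Chains with exponentially rare informative paths are familiar in OPE (Jiang and Li, 2016). Jajoo (2026) combines them with bounded coverage in partially observed models. Our MDP is fully observed.

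### 4.2 Formal statement

**Theorem 1.** *Suppose $S\ge6$, $M\le K^{T-4}$ and $\max(C,K)^2\le n<M$. Let $\Delta:=\min\{\log(M/n),\log n\}$. Then*
$$B_n\ \ge\ c\,\min(1,\Delta)\,\min\Big\{1,\ \frac{TSC\,\Delta}{n\log^2n}\Big\}.$$

Assumption 2 already implies $\rho_{1:T}\le K^T$, so the condition on $M$ excludes only a constant factor. The hard instances depend on $n$.

## 5. Pooled Estimators

### 5.1 High-level description

We start from the recursion of Xie et al. (2019), in which trajectories at the same state share their weights. As in truncated importance sampling (Ionides, 2008), we set aside weights that become too large. The simplified algorithm discards this *overflow*.

The full algorithm recovers the overflow by rejection sampling. Its acceptance probabilities are known, so we can insist that at most one trajectory be accepted and compensate exactly for doing so. This is an elementary form of contention resolution (Chekuri et al., 2014). The accepted trajectory needs a weight of about $M/n$, which fits within $[0,1]$ when $n>M$.

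### 5.2 Pooling

Fix a cap $\theta\ge1/n$. Start with all $n$ trajectories in the *pool* and with $m_1$ the unit mass at $x_1$. For $t=1,\dots,T$:

1. Let $N_t(x)$ be the number of pool trajectories with $X_t^i=x$. Say that $(t,x)$ *overflows* if $m_t(x)>\theta N_t(x)$.
2. A pool trajectory at $x$ receives weight $w_t^i=m_t(x)/N_t(x)$ if $(t,x)$ does not overflow. All other trajectories receive $w^i_t=0$.
3. Set $m_{t+1}:=\sum_iw_t^i\rho_t^i\,\delta_{X^i_{t+1}}$.

In the *keep* variant, no trajectory leaves the pool. In the *release* variant, each pool trajectory $i$ at an overflowing pair $(t,x)$ leaves permanently, at time $\tau_i=t$ and with weight $u_i=m_t(x)/N_t(x)$.

Denote by $\mathcal U$ the set of overflowing pairs, and let
$$\nu:=m_{T+1},\qquad \ell:=\sum_{(t,x)\in\mathcal U}m_t(x).$$
Thus $\nu$ is a nonnegative measure on rewards. We write $\nu(f)$ for the integral of $f$, and $r$ for the identity function.

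### 5.3 Simplified algorithm

Run the keep variant on two disjoint subsamples of size $n'=\lfloor n/2\rfloor$, with $\theta=(n')^{-2/3}$, obtaining $\nu$ and $\nu'$. Set $g:=\mathbf 1\{\nu'(r)>1/2\}$. Output $g+\nu(r-g)$, clipped to $[0,1]$.

### 5.4 Full algorithm

The inputs are $\varepsilon\in(0,1]$ with $n\ge(1+\varepsilon)M$, and initial estimators $\hat Q_t\in[0,1]$ independent of the data. Constant $\hat Q_t$ are allowed. Let $\hat V_t(x):=\sum_a\pi_{e,t}(a|x)\hat Q_t(x,a)$ and
$$\eta:=\varepsilon/8,\quad \kappa:=1-2\eta,\quad \delta:=\eta^2/14,\quad n_2:=\lfloor\varepsilon n/4\rfloor,\quad n_1:=n-n_2 .$$
If $n_2=0$, output $1/2$. Otherwise proceed as follows.

1. **Pilot.** Run the release variant on $n_2$ trajectories with $\theta=4TC/n_2$, and let $\tilde V$ be the resulting $\nu(r)$. Set $g=0$ if $\tilde V\le\eta/2$, set $g=1$ if $\tilde V\ge1-\eta/2$, and set $g=\tilde V$ otherwise.
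2. **Main run.** Run the release variant on the other $n_1$ trajectories with $\theta=4TC/n_1$, obtaining $\nu$ and $\ell$.
3. **Overflow.** If $\ell>2\delta$, set $\nu^*=0$. Otherwise, for each released $i$, independently draw $J_i\sim\mathrm{Bernoulli}(u_i\rho^i_{\tau_i:T}/\kappa)$, and set
$$\nu^*:=\kappa\sum_iJ_i\,\delta_{R^i}\prod_{j\ne i}\frac{1-J_j}{1-u_j/\kappa}.$$
Both $i$ and $j$ range over the released trajectories of the main run.
4. **Control variate.** If $g\in\{0,1\}$, set $\zeta=0$. Otherwise, using the main run, set
$$\zeta:=\sum_{t,i}w_t^i\Big[\hat V_t(X_t^i)-g-\rho_t^i\big(\hat Q_t(X_t^i,A_t^i)-g\big)\Big].$$
5. **Output.** Return $Z$, the value of $\tilde Z:=g+\nu(r-g)+\nu^*(r-g)+\zeta$ clipped to $[0,1]$.

### 5.5 Guarantees and benefits

**Theorem 2.** *Under Assumptions 1 and 2, if $n\ge(1+\varepsilon)M$ with $\varepsilon\in(0,1]$, the full algorithm satisfies*
$$|E[Z]-V|\ \le\ C\exp\Big(c_1TS-c_2\frac{\varepsilon^5n}{T^2C}\Big).$$

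**Theorem 3.** *Fix an instance with $0<V<1$ satisfying Assumptions 1 and 2. Take $\varepsilon=1/\log n$, and suppose each $\hat Q_t$ converges pointwise in probability to $Q_t$. Then the full algorithm satisfies $\sqrt n(Z-V)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where*
$$\sigma^2=\sum_{t=1}^TE^b\Big[\Big(\frac{d^e_t(X_t)}{d^b_t(X_t)}\Big)^2\rho_t^2\big(V_{t+1}(X_{t+1})-Q_t(X_t,A_t)\big)^2\Big].$$

This is the efficiency bound of the Markov model (Kallus and Uehara, 2020). The variance of the LTMLE with a consistent initial fit has $\rho_{1:t-1}$ in place of $d^e_t/d^b_t$, and is at least $\sigma^2$ by Jensen's inequality. Thus, in the setting of Theorem 3, the bias $o(1/\sqrt n)$ improves to $\exp(-\Omega(n/\log^5n))$ at no cost in asymptotic variance.

**Theorem 4.** *Under Assumption 2, if $n\ge(TC)^{12}$, the simplified algorithm has absolute bias at most $c\,TSC/(n\log n)$.*

Combining Theorems 1, 2 and 4 gives our main conclusion.

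**Corollary 1.** *Suppose $S\ge6$ and $M\le K^{T-4}$.*

*(a) Fix $K,S,C$ and $\varepsilon\in(0,1)$, and let $M\to\infty$ with $T\le M^{1/4}$. Then*
$$B_{\lfloor(1-\varepsilon)M\rfloor}=\Omega\Big(\frac1{M\log M}\Big),\qquad B_{\lceil(1+\varepsilon)M\rceil}\le e^{-\Omega(M/T^2)}.$$

*(b) If $\beta\in(0,1)$ and $\max\{K^2,(TC)^{12}\}\le n\le M^{1-\beta}$, then, with constants depending only on $K$ and $\beta$,*
$$B_n\asymp\min\Big\{1,\frac{TSC}{n\log n}\Big\}.$$

*Proof.* For the first part of (a), use $\Delta\ge\varepsilon$ and $T\ge\log_KM$. For the second, use $T^3=o(M)$. For (b), use $\Delta\ge\beta\log n$. ∎

Logarithmic gains also occur in bandit OPE with an unknown behavior policy, through polynomial approximation (Ma et al., 2021). Here the logarithm is the number of steps a weight needs to grow polynomially in $n$.

**Cumulative rewards.** Suppose instead that the target is a normalized discounted sum of rewards in $[0,1]$. The bounds of Theorems 2 and 4 carry over by estimating each expected reward separately and averaging. For the undiscounted lower bound, append steps on which the policies agree and the terminal reward is paid repeatedly. If these form a fraction $\omega$ of the horizon, then $v$ becomes $\omega v$ in (2) below. The obstruction then extends up to $\omega M$, which is $(1-o(1))M$ when the horizon is much longer than $\log M$.

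## 6. Conclusion

In the regime of Corollary 1(a), the bound $M$ on the cumulative weights is exactly the sample size at which range-respecting estimators become nearly unbiased. The Markov property and bounded marginal ratios do not move this point, but they make the bias collapse once it is passed.

Some quantitative questions remain. Well above the threshold, we place $\log(1/B_n)$ only between the orders $n/(T^2C)$ and $n/C$. Between $M^{1-\beta}$ and $(1-\varepsilon)M$, our bounds differ by up to a factor of order $\log n$. We have not optimized the exponents 5 and 12, and we make no claim about practical performance.

## A. Appendix Organization

Section B proves Theorem 1. Section C collects the properties of pooling shared by both algorithms. Section D proves Theorems 2 and 3, and Section E proves Theorem 4. We use Hoeffding's lemma and the Chernoff bound $P(Y<\mu/2)\le e^{-\mu/8}$ for a binomial $Y$ with mean at least $\mu$.

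## B. Proof of the Lower Bound

### B.1 Construction

Let $M':=\min(M,n^2)$, so that $\Delta=\log(M'/n)$. Define
$$L_0:=\lceil\log_KC\rceil,\qquad L:=\lceil\log_K(M'/C)\rceil,\qquad k:=(M'/C)^{1/L},$$
$$J:=\Big\lfloor\frac{S-4}2\Big\rfloor,\qquad G:=\Big\lfloor\frac{T-1-L_0}{L+1}\Big\rfloor,\qquad v:=\min\Big\{\frac{C\Delta}{48Ln},\frac1{512\,GJ}\Big\}.$$
Since $M'/C\ge\sqrt n\ge\max(C,K)$, we have $\sqrt2\le k\le K$ and $L_0\le L\le3\log_2n$. The condition $M\le K^{T-4}$ gives $G\ge1$. Hence $T\le(G+2)(L+1)\le6GL$. Also $J\ge S/7$.

The states are *main* (the initial state), *store*, *win*, *lose*, and $(j,y)$ for $1\le j\le J$ and $y\in\{0,1\}$. The actions are 0 and 1, and $\pi_e$ always plays 1. Unless stated otherwise, $\pi_b$ also plays 1 and the state does not change. The reward is $\mathbf 1\{X_T=\textit{win}\}$.

**Gate.** During the first $L_0$ steps, $\pi_b$ plays 1 at *main* with probability $C^{-1/L_0}$. Action 0 leads uniformly to *store*, *win* or *lose*.

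**Rounds.** There follow $G$ rounds of $L+1$ steps. A *lane* is a round together with an index $j$. Each lane has its own unknown bits $z_1,\dots,z_L$.

At the first step of round $u+1$, *main* moves to each $(j,0)$ with probability $v/(1-uJv)$. The remaining steps are the *links* $l=1,\dots,L$. At link $l$:

- At $(j,y)$, $\pi_b$ plays 1 with probability $1/k$. Action 0 leads to *store*.
- If $l<L$, action 1 leads from $(j,y)$ to $(j,y\oplus z_l)$. If $l=L$, it leads to *win* when $y\oplus z_L=1$ and to *lose* otherwise.
- If $l<L$, *store* moves to each state $(j,y)$ with probability $12v/C$.

The target policy enters each lane with probability $v$. So $V$ is $v$ times the number of lanes whose bits have odd parity.

### B.2 Two lemmas

**Lemma 1 (Admissibility).** *For every choice of bits, Assumptions 1 and 2 hold.*

*Proof.* Per-step ratios are at most $K$. A trajectory that ever plays 0 has $\rho_{1:T}=0$. Any other trajectory traverses at most one lane, so $\rho_{1:T}\le Ck^L=M'\le M$.

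The marginal ratio at *main* is at most $C$, and equals $C$ after the gate. It is therefore $C$ at the first link of each lane. The target never visits *store*. It visits *win* and *lose* only after the gate, with probability at most $1/512$. By then each of these three states has received behavior mass $(1-1/C)/3\ge1/6$.

It remains to treat links $2,\dots,L$. A lane draws behavior mass at most $24v/C\le12v$ per step from *store*. At each link, a fraction $1-1/k$ of the mass in the lane returns. So the mass drawn by one lane and not returned never exceeds $12v/(1-1/k)\le42v$. Thus *store* retains mass at least $1/6-42GJv\ge1/12$. Each lane state then has behavior mass at least $v/C$ at links $2,\dots,L$, against target mass at most $v$. ∎

Call a link of a lane *seen* if some trajectory in that lane plays 1 at that link.

**Lemma 2 (Lanes are rarely seen in full).** *The probability $q$ that all links of a given lane are seen satisfies $q\le ve^{-\Delta/2}$.*

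*Proof.* Let $\mu:=nv/C\le\Delta/(48L)$. Let $Y_l$ be the number of trajectories in the lane at link $l$, multiplied by the indicator that all earlier links are seen. Then $EY_1=\mu$.

At link $l<L$, let $a_l$ be the number of trajectories in the lane that play 1, and let $b_l$ be the number that enter from *store*. Given the past, these are independent, and $b_l$ has mean at most $24\mu$. Since
$$\mathbf 1\{a_l\ge1\}(a_l+b_l)\le a_l(1+b_l),$$
we get $EY_{l+1}\le(1+24\mu)EY_l/k$. Therefore
$$q\le\frac{EY_L}k\le\mu k^{-L}e^{24\mu L}=\frac{nv}{M'}e^{24\mu L}\le ve^{-\Delta/2}.\tag{1}$$
∎

### B.3 Proof of Theorem 1

For $\sigma\in\{0,1\}$, let $\Pi_\sigma$ be the uniform prior on the bits subject to every lane having parity $\sigma$. Then $V=\sigma GJv$ under $\Pi_\sigma$.

Generate the actions and the gate, entry and refill transitions from randomness independent of the bits. This randomness determines which links are seen. Together with the bits at the seen links, it determines the data. If no lane is seen in full, those bits are i.i.d. uniform under both priors. The two mixture laws of the data are therefore at total variation distance at most $GJq$.

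The mean of a $[0,1]$-valued estimator differs by at most $GJq$ between the two mixtures. Hence
$$2B_n\ge GJ(v-q).\tag{2}$$
By (1), the right side is at least
$$(1-e^{-\Delta/2})\min\Big\{\frac{GJC\Delta}{48Ln},\frac1{512}\Big\}.$$
Insert $G\ge T/(6L)$, $J\ge S/7$ and $L\le3\log_2n$. ∎

## C. Analysis of Pooling

This section applies to both variants, run on $n$ trajectories. Let $\mathcal F_t$ be generated by all trajectories up to and including their states at time $t$. The weights $w^i_t$ are $\mathcal F_t$-measurable and at most $\theta$.

At $t=1$ the ratio $m_t(x)/N_t(x)$ is $1/n$. Later it is an average of incoming weights $w^i_{t-1}\rho^i_{t-1}$. It is thus at most $K\theta$ whenever $N_t(x)>0$, and $m_t(x)=0$ when $N_t(x)=0$.

For bounded functions $h_t(x,a,x')$, let $\bar h_t(x):=E^e[h_t(X_t,A_t,X_{t+1})\mid X_t=x]$ and
$$\xi(h):=\sum_{t,i}w_t^i\big[\rho_t^ih_t(X_t^i,A_t^i,X^i_{t+1})-\bar h_t(X_t^i)\big].$$
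Given $\mathcal F_t$, the terms at time $t$ are independent and centered. In particular $E\xi(h)=0$.

**Lemma 3 (Concentration).** *Let $\alpha:=1/(4TK\theta)$.*

*(a) For $t\le T$ and $\phi$ with values in $[0,1]$, $E\exp(\alpha m_t(\phi))\le\exp(2\alpha d^e_t(\phi))$.*

*(b) For deterministic $h$ with values in $[0,1]$ and $0<y\le1$, $P(|\xi(h)|>y)\le(T+2)e^{-\alpha y^2/K}$.*

*Proof.* (a) If $0\le Y\le K\theta$ and $0\le\lambda\le2\alpha$, then $e^{\lambda Y}\le1+\lambda(1+\frac1{2T})Y$. Writing $P^e_t$ for the state transition operator of $\pi_e$, we obtain
$$E\big[e^{\lambda m_{t+1}(\phi)}\mid\mathcal F_t\big]\le\exp\big(\lambda(1+\tfrac1{2T})\,m_t(P^e_t\phi)\big).$$
Iterate from $\lambda=\alpha$, using $(1+\frac1{2T})^T<2$.

(b) By (a), $P(m_t(1)>3)\le e^{-\alpha}$ for each $t$. If none of these events occurs, then $\sum_{t,i}(w^i_t)^2\le3T\theta$. By Hoeffding's lemma,
$$E\exp\Big(\lambda\xi(h)-\tfrac18\lambda^2K^2\sum_{t,i}(w_t^i)^2\Big)\le1$$
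for all real $\lambda$. Hence $P(|\xi(h)|>y)\le Te^{-\alpha}+2\exp(-2y^2/(3TK^2\theta))$, which implies the claim. ∎

For a bounded function $f$ of the reward, let $V^f_t(x):=E^e[f(R)\mid X_t=x]$, with $V^f_{T+1}=f$. Write $\xi[f]$ for $\xi(h)$ with $h_t=V^f_{t+1}(x')$.

For a deterministic set $U$ of pairs $(t,x)$ with $t\le T$, let $p_U$ be the $P^e$-probability of visiting $U$. Let $h_t^U(x')$ be the $P^e$-probability of visiting $U$ after time $t$, given $X_{t+1}=x'$.

**Lemma 4 (Expansions).** *We have*
$$\nu(f)+\sum_{(t,x)\in\mathcal U}m_t(x)V_t^f(x)=E^e[f(R)]+\xi[f].\tag{3}$$
*Moreover, on the event $\{\mathcal U=U\}$,*
$$\ell=p_U+\xi(h^U).\tag{4}$$

*Proof.* The time-$t$ part of $\xi[f]$ equals
$$m_{t+1}(V^f_{t+1})-m_t(V^f_t)+\sum_{x:(t,x)\in\mathcal U}m_t(x)V_t^f(x).$$
Summing over $t$ gives (3).

For (4), let $H_t(x)$ be the $P^e$-probability of visiting $U$ at time $t$ or later, given $X_t=x$, with $H_{T+1}=0$. It equals 1 on $U$ and $\bar h^U_t(x)$ off $U$. On $\{\mathcal U=U\}$, the time-$t$ part of $\xi(h^U)$ is therefore
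$$m_{t+1}(H_{t+1})-m_t(H_t)+\sum_{x:(t,x)\in U}m_t(x).$$
Sum over $t$ and use $m_1(H_1)=p_U$. ∎

## D. Theoretical Analysis of the Full Algorithm

We first show that the overflow is small except with exponentially small probability. We then show that $\nu^*$ replaces it without bias. The proof of Theorem 2 checks that clipping is inactive outside an exponentially unlikely event.

### D.1 Two lemmas

**Lemma 5 (Small overflow).** *Run the release variant on $n$ trajectories with $\theta=4TC/n$. For $0<\delta\le1$,*
$$P(\ell>2\delta)\le2^{TS}(T+3)\exp\Big(-\frac{n\delta^2}{16K^2T^2C}\Big).$$

*Proof.* Fix $U$, and let $n_U$ be the number of trajectories that visit it. This variable is binomial, and
$$P^b(\text{visit }U)\ge\frac1T\sum_{(t,x)\in U}d^b_t(x)\ge\frac{p_U}{TC}.$$
On $\{\mathcal U=U\}$, the released trajectories are exactly those that visit $U$. Each has weight greater than $\theta$, so $\ell\ge\theta n_U$.

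Suppose also that $\ell>2\delta$ and $|\xi(h^U)|\le\delta$. By (4), $p_U>\delta$ and $\ell<2p_U$. It follows that $n_U<np_U/(2TC)$. For a set with $p_U>\delta$, this has probability at most $\exp(-n\delta/(8TC))$. Add the bound of Lemma 3(b), and sum over the at most $2^{TS}$ sets $U$. ∎

**Lemma 6 (Exact recovery).** *The Bernoulli parameters in step 3 are at most 1, and $\nu^*(1)\le1-\eta$. Let $\mathcal H$ be generated by the trajectories of the main run, each stopped at its state of release if it is released. For bounded $f$,*
$$E[\nu^*(f)\mid\mathcal H]=\mathbf 1\{\ell\le2\delta\}\sum_{(t,x)\in\mathcal U}m_t(x)V_t^f(x).$$

*Proof.* Recall that $m_t(x)/N_t(x)$ is an average of incoming weights. By induction, it is at most $\rho_{1:t-1}/n_1$ evaluated along some path of positive $P^b$-probability ending at $(t,x)$. Append the future of a trajectory $i$ released there. By the Markov property, the resulting state-action path has positive probability. Assumption 1 then gives $u_i\rho^i_{\tau_i:T}\le M/n_1$. This is at most $\kappa$, because
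$$\kappa n_1\ge(1-\varepsilon/4)^2n\ge n/(1+\varepsilon)\ge M .$$

At most one term of $\nu^*$ is nonzero. Since $\sum_ju_j=\ell$ and $\kappa\ge3/4$, on $\{\ell\le2\delta\}$ we have
$$\nu^*(1)\le\frac{\kappa}{1-2\delta/\kappa}\le\frac{1-2\eta}{1-\eta}\le1-\eta .$$

Pooling never consults a trajectory after its release. So $\ell$, the $u_i$ and the $\tau_i$ are $\mathcal H$-measurable. Given $\mathcal H$, the futures of the released trajectories are independent and follow $\pi_b$. The pairs $(J_i,R^i)$ are thus conditionally independent, with
$$E[J_i\mid\mathcal H]=u_i/\kappa,\qquad E[J_if(R^i)\mid\mathcal H]=(u_i/\kappa)\,V^f_{\tau_i}(X^i_{\tau_i}).$$
Each factor $(1-J_j)/(1-u_j/\kappa)$ has conditional mean one. Summing over $i$ proves the identity. ∎

### D.2 Proof of Theorem 2

If $\varepsilon n<4$, the bound is trivial for $c_1\ge4c_2$. Otherwise $n_1\ge n_2\ge\varepsilon n/8$. Condition throughout on $\hat Q$, and put $f:=r-g=(1-g)r-g(1-r)$. When $0<g<1$,
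$$\zeta=-(1-g)\,\xi(\hat Q)+g\,\xi(1-\hat Q).$$

**Step 1: a good event.** Let $\mathcal G$ be the event that:

- in the pilot, $\ell\le2\delta$ and $|\xi[r]|\le\delta$;
- in the main run, $\ell\le2\delta$, and each of $\xi[r]$, $\xi[1-r]$, $\xi(\hat Q)$, $\xi(1-\hat Q)$ is at most $\delta$ in absolute value.

By Lemmas 3 and 5,
$$P(\mathcal G^c)\le7\cdot2^{TS}(T+3)\exp\Big(-\frac{n_2\delta^2}{16K^2T^2C}\Big).\tag{5}$$
On $\mathcal G$, identity (3) gives
$$|\tilde V-V|\le3\delta,\qquad|g+\nu(f)-V|\le3\delta,\qquad|\zeta|\le\delta .$$

**Step 2: no clipping on $\mathcal G$.** If $g=0$, then $V\le\eta/2+3\delta$, and
$$0\le\tilde Z=\nu(r)+\nu^*(r)\le\eta/2+6\delta+1-\eta\le1 .$$
If $g=1$, the same argument applies to $1-\tilde Z=\nu(1-r)+\nu^*(1-r)$.

Otherwise $g=\tilde V\in(\eta/2,1-\eta/2)$. Since $\nu^*$ is nonnegative with mass at most $1-\eta$,
$$g+\nu^*(f)\in[\eta g,\,1-\eta(1-g)]\subset[\eta^2/2,\,1-\eta^2/2].$$
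Also $|\nu(f)+\zeta|\le7\delta=\eta^2/2$. In all three cases $\tilde Z\in[0,1]$.

**Step 3: the bias.** Given the pilot, $\xi[f]$ and $\zeta$ are centered. By (3) and Lemma 6,
$$|E\tilde Z-V|\le E[\ell\,\mathbf 1\{\ell>2\delta\}].$$
Both $\ell$ and $\nu(1)$ are at most $n_1K\theta=4KTC$, and $|\zeta|\le2KTn_1\theta=8KT^2C$. Moreover,
$$|Z-\tilde Z|\le|\tilde Z-g|\le\nu(1)+1+|\zeta|,$$
and the left side vanishes on $\mathcal G$. Hence $|EZ-V|\le17KT^2C\,P(\mathcal G^c)$. Insert (5), with $\delta=\varepsilon^2/896$ and $n_2\ge\varepsilon n/8$. ∎

### D.3 Proof of Theorem 3

For large $n$ we have $n\ge(1+\varepsilon)M$. Also $n_1/n\to1$, and $P(\mathcal G)\to1$ by (5). Since $0<V<1$ and $\eta\to0$, we have $0<g<1$ with probability tending to one.

Consider the pairs with $d^b_t(x)>0$. Induction on $t$ and the law of large numbers give, in probability,
$$N_t(x)/n_1\to d^b_t(x),\qquad m_t(x)\to d^e_t(x).$$
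Indeed, at each stage $n_1m_t(x)/N_t(x)$ tends to $d^e_t(x)/d^b_t(x)\le C<n_1\theta$. So, with probability tending to one, no trajectory is released and the induction continues.

On the intersection of these events, $\nu^*=0$ and $Z=\tilde Z$. Identity (3) then gives
$$Z-V=\sum_{t,x}\frac{n_1m_t(x)}{N_t(x)}\cdot\frac1{n_1}\sum_i\mathbf 1\{X^i_t=x\}\,\hat D^i_t,$$
where
$$\hat D_t:=\rho_t\big(V_{t+1}(X_{t+1})-\hat Q_t(X_t,A_t)\big)+\hat V_t(X_t)-V_t(X_t).$$
Given $X_t$ and $\hat Q$, the variable $\hat D_t$ is centered. By Chebyshev's inequality, replacing $\hat Q$ by $Q$ changes each inner average by $o_P(n^{-1/2})$. After this replacement, terms at different times are uncorrelated. The central limit theorem and Slutsky's lemma conclude the proof. ∎

## E. Theoretical Analysis of the Simplified Algorithm

The main task is to bound the expected overflow. We express it as a probability under a law in which one trajectory follows $\pi_e$. This is the spine method of Lyons et al. (1995), which also underlies conditional particle filters (Andrieu et al., 2010). We then show that a large weight on the spine usually requires it to be nearly alone for order $\log n$ steps.

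Since $c$ may be enlarged, we assume throughout that $n$ exceeds a constant depending on $K$.

### E.1 The expected overflow

**Lemma 7.** *Run the keep variant on $n\ge(TC)^{12}/3$ trajectories with $\theta=n^{-2/3}$. Then $E\ell\le c\,TSC/(n\log n)$.*

*Proof.* We may assume $K\theta\le1$ and $n\theta\ge8C$. Call $(t,x)$ *rare* if $nd^b_t(x)<\lambda:=48TK\log n$.

**Step 1: pairs that are not rare.** Let $\mu:=nd^b_t(x)\ge\lambda$, so that $d^e_t(x)\le C\mu/n\le\theta\mu/8$. An overflow requires $N_t(x)<\mu/2$ or $m_t(x)>\theta\mu/2$. By the Chernoff bound and Lemma 3(a), its probability is at most
$$e^{-\mu/8}+e^{-\alpha\theta\mu/4}\le2n^{-3}.$$
As $m_t(x)\le n$, these pairs contribute at most $2TS/n^2$ to $E\ell$.

**Step 2: change of measure.** Let $n_u(x,a,x')$ count the transitions $(x,a,x')$ at time $u$. The counts for $u<t$ determine $m_t$ and all overflows up to time $t$.

The likelihood of the data up to time $t$ depends only on these counts. Given them, all compatible arrays of trajectories are therefore equally likely. A uniform array is generated by assigning, at each $(u,x)$ in turn, the outgoing transitions uniformly to the trajectories present. Hence trajectory 1 is conditionally a Markov chain with kernel $n_u(x,a,x')/N_u(x)$.

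Let $\tau$ be the first time at which trajectory 1 is at an overflowing pair. Comparing with the pooling recursion gives
$$m_t(x)=E\big[\rho^1_{1:t-1}\mathbf 1\{X^1_t=x,\ \tau\ge t\}\ \big|\ \text{counts for }u<t\big].$$
Let $\mathbb Q$ be the law under which trajectory 1 follows $\pi_e$, while the others independently follow $\pi_b$. Then
$$E\big[m_t(x)\mathbf 1\{(t,x)\in\mathcal U\}\big]=\mathbb Q(\tau=t,\ X^1_t=x).$$
The rare pairs thus contribute at most $\mathbb Q(\{\tau\le T\}\cap\mathcal R)$, where $\mathcal R$ is the event that trajectory 1 visits a rare pair. By Assumption 2,
$$\mathbb Q(\mathcal R)\le TSC\lambda/n.\tag{6}$$

**Step 3: the spine is seldom alone for long.** Write $N_t:=N_t(X^1_t)$ and $D_t:=\prod_{u<t}(1+K/N_u)$. Under $\mathbb Q$, given $X_t^1=x$, we have $N_t-1\sim\mathrm{Bin}(n-1,d^b_t(x))$. Consequently,
$$E_{\mathbb Q}[1/N_t]\le\sum_{x:\,d^b_t(x)>0}\frac{d^e_t(x)}{nd^b_t(x)}\le\frac{SC}n .$$
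Markov's inequality applied to $\log D_T$ yields
$$\mathbb Q(D_T>n^{1/24})\le\frac{24K\,TSC}{n\log n}.\tag{7}$$

**Step 4: the weight on the spine.** In this step, work under $\mathbb Q$ conditionally on all of trajectory 1. Let $\tilde m_t\le m_t$ be the mass never carried by trajectory 1. That is, $\tilde m_1=m_1$ and
$$\tilde m_{t+1}:=\sum_{i\ge2}\mathbf 1\{(t,X^i_t)\notin\mathcal U\}\,\frac{\tilde m_t(X^i_t)}{N_t(X_t^i)}\,\rho^i_t\,\delta_{X^i_{t+1}} .$$
By induction, $E\tilde m_t(x)\le d^e_t(x)$. Put
$$\psi_t:=\tilde m_t(X^1_t)/N_t\le1,\qquad Y_t:=m_t(1)-\tilde m_t(1)\ge0 .$$

Let $\mu:=nd^b_t(X^1_t)$. If $\mu\le8\log n$, then $E\psi_t\le C\mu/n$. Otherwise, splitting on $\{N_t<\mu/2\}$ gives $E\psi_t\le2C/n+e^{-\mu/8}$. In both cases,
$$E\psi_t\le\bar\psi:=8C\log n/n .$$

Trajectories $i\ge2$ do not increase $Y_t$ in conditional expectation. Trajectory 1 adds at most $Kw^1_t\le K(\psi_t+Y_t/N_t)$. Therefore
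$$E[Y_{t+1}/D_{t+1}\mid\mathcal F_t]\le Y_t/D_t+K\psi_t .$$
As $Y_1=0$, we obtain $E[\psi_t+Y_t/D_t]\le KT\bar\psi$.

If $\tau=t$ and $D_T\le n^{1/24}$, then
$$\theta<\psi_t+Y_t\le n^{1/24}(\psi_t+Y_t/D_t).$$
Markov's inequality and a union bound over $t$ give
$$\mathbb Q\big(\tau\le T,\ D_T\le n^{1/24}\mid\text{trajectory 1}\big)\le8KT^2C\,n^{-7/24}\log n.\tag{8}$$

**Step 5: conclusion.** The event $\mathcal R$ depends only on trajectory 1, so we may multiply (6) and (8). Since $T^3C\le(3n)^{1/4}$, the product is at most
$$c\,\frac{TSC}n\,n^{-1/24}\log^2n\le c\,\frac{TSC}{n\log n}.$$
Add (7) and the contribution of Step 1. ∎

### E.2 Proof of Theorem 4

Lemma 7 applies to each subsample. The center $g$ is independent of $\nu$, so (3) shows that $g+\nu(r-g)$ has absolute bias at most $E\ell$. It remains to bound the effect of clipping.

Let $\mathcal E$ be the event that, in both subsamples, $|\xi[r]|$ and $|\xi[1-r]|$ are at most $1/8$. By Lemma 3(b),
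$$P(\mathcal E^c)\le4(T+2)\exp(-cn^{2/3}/T).$$
The amount removed by clipping never exceeds $\nu(1)\le n$. So $\mathcal E^c$ contributes $O(n^{-2})$.

On $\mathcal E$, identity (3) gives
$$0\le\nu(r)\le V+\tfrac18,\qquad0\le\nu(1-r)\le1-V+\tfrac18 .$$
The unclipped estimate is $\nu(r)$ if $g=0$, and $1-\nu(1-r)$ if $g=1$. So clipping removes at most $1/8$.

Suppose in addition that the overflow $\ell'$ of the other subsample is at most $1/8$. Then $|\nu'(r)-V|\le1/4$. Thus $V\le3/4$ when $g=0$ and $V\ge1/4$ when $g=1$, and no clipping occurs.

Hence $\mathcal E$ contributes at most $\frac18P(\ell'>1/8)\le E\ell'$. The total absolute bias is at most $2E\ell+O(n^{-2})$, and Lemma 7 completes the proof. ∎
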